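# Load Ramps Eliminate the Spurious Solutions of Multi-Period Optimal Power Flow with Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when load variation allows local search to solve a nonconvex optimal power flow (OPF) problem globally. Solving the periods one after another can fail however slowly the load varies. We show that solving them jointly, under a ramping cost, can remove every spurious solution. We consider smooth box-constrained problems in which each time is of one of two kinds. Either the single-period problem is easy (strongly convex, or submodular with a single nondegenerate stationary point), or it is submodular and the load moves all marginal costs in the same direction. At times of the second kind there may be exponentially many local minima, and the global solution may jump. We prove that the cyclic $K$-period problem has exactly one stationary point when the quadratic ramping weight lies between a large multiple of $K$ and a small multiple of $K^2$. For a single ramp between the two extreme dispatches, we obtain an explicit threshold of sharp order, a linear convergence rate with no explicit dependence on the dimension, and an approximate guarantee under hard ramping limits. We derive the required sign conditions from the exact AC equations for lightly loaded, shunt-free radial networks in which losses have a negative price.

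**Index Terms:** Optimal power flow, multi-period optimization, spurious local minima, submodularity, local search

## I. Introduction

Optimal power flow (OPF) selects the cheapest operating point of a power network. The problem can have spurious (non-global) local solutions [2] and is NP-hard even on trees [3]. Convex relaxations are exact in important cases [4], [5], but the guarantees for radial networks rely on a cost that increases with the losses. Approximation schemes based on discretization apply to trees and to networks of small treewidth [6], [7]. In practice, however, OPF is solved by local search.

Mulvaney-Kemp, Fattahi, and Lavaei [1] observed that load variation can steer local search toward the global solution. They suggested that a few times with a favorable landscape determine how many poor trajectories survive, and they left open the design of a variation that guarantees success. Their convergence theorem assumes that a smoothed objective is one-point strongly convex. The works [8], [9] give escape conditions in terms of the shape of the basins involved. In all three papers the solution evolves forward in time, so it can remain at a local solution long after that solution has ceased to be global.

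In this work, we apply local search to all periods at once. Multi-period OPF is usually regarded as harder than its single-period counterpart. We show that the opposite holds when the nonconvexity is *submodular*, meaning that raising the output of one unit never raises the marginal cost of another. Suppose that the problem is easy whenever the load turns, and that otherwise the load moves all marginal costs together. Then, over a wide range of ramping weights, *the multi-period problem has exactly one stationary point*. Nothing is assumed about the number or depth of the local minima between the turning points. The mechanism is that a transition between two local minima can be moved in time by arbitrarily small changes of the schedule. Local search therefore compares the costs of distant solutions.

Our proofs adapt the sliding method of Berestycki and Nirenberg [10]. Transition layers located where two wells have equal depth are classical for scalar differential equations [11], and the effect is closely related to threshold saturation in spatially coupled codes [12], [13]. In discrete time, transitions can be pinned between periods [14]. Our main technical step is a barrier that overcomes this pinning exactly, in any dimension and with hard generation limits. We also use the monotonicity theorem of Topkis [15]. A single submodular function can already be minimized approximately in polynomial time through a convex reformulation [16], [17]. The contribution here is that the multi-period problem needs no reformulation.

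The results do not cover general AC OPF, and they make no claim about the 39-bus system of [1]. Section V identifies an AC regime to which they apply.

## II. A Motivating Example

Consider $n$ identical lines of small resistance $R$ attached to a substation. Line $i$ serves a net load $d(t)$ and a unit with output $y_i\in[0,1]$, which earns a credit of 1 per unit of output. The price at the substation is $-1$. The credit cancels the first-order energy cost, and only the losses matter. Write $d=(1-\lambda)/2$. After subtracting a function of $t$ and dividing by $R$, the objective converges as $R\to0$ to

$$\Gamma(y,t)=\sum_{i=1}^n\big[y_i(1-y_i)-\lambda(t)y_i\big]. \tag{1}$$

Let $\lambda(t)=2\sin 2\pi t$, so that one day is the unit of time.

When $|\lambda|<1$, which is one third of the day, all $2^n$ vertices of the box are strict local minima. The global solution jumps from $\mathbf 0$ to $\mathbf 1$ when $\lambda$ passes 0. A sequential local search that is at $\mathbf 0$ stays there until $\lambda$ reaches 1, whatever proximal weight it uses. On fine time grids, its daily average gap therefore exceeds $0.04n$.

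Now optimize $K$ periods jointly. Without a ramping cost there are roughly $2^{nK/3}$ local minima. With a suitable ramping cost the problem remains nonconvex, but Theorem 1 shows that it has a single stationary point, whose average gap is $O(K^{-1/2})$.

## III. Mathematical Model of Multi-Period OPF

### A. The Multi-Period Problem

As in [1], [18], we eliminate the power flow equations and write the cost at time $t$ as $\Gamma(y,t)$, where $y\in[0,1]^n$ collects the normalized outputs of the controllable units. Let

$$g=\nabla_y\Gamma,\qquad v(t)=\min_y\Gamma(y,t),\qquad t_k=k/K.$$

Vector inequalities are componentwise, and a scalar added to a vector is added to each entry.

**Assumption 1 (Smoothness):** $\Gamma$ is $C^3$. The constant $L$ bounds each $|g_i|$, as well as the absolute first and second directional derivatives of each $g_i$ along every vector in $\mathbb R^{n+1}$ of maximum norm at most 1.

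For a ramping weight $\alpha>0$, the multi-period problem is

$$\min_{y_k\in[0,1]^n}\ E(y)=\sum_k\Gamma(y_k,t_k)+\frac\alpha2\sum_k\|y_{k+1}-y_k\|_2^2. \tag{2}$$

We consider two horizons:

- In the *cyclic* problem, $\Gamma$ is 1-periodic in $t$ and $y_{k+K}=y_k$.
- In the *anchored* problem, $y_0=\mathbf 0$ and $y_K=\mathbf 1$ are fixed, and periods $1,\dots,K-1$ are free. We set $y_k=\mathbf 0$ for $k<0$ and $y_k=\mathbf 1$ for $k>K$.

The gradient of $E$ with respect to $y_k$ is

$$r_k(y)=g(y_k,t_k)+\alpha(2y_k-y_{k-1}-y_{k+1}). \tag{3}$$

A schedule is *stationary* if, in every free period,

$$y_{k,i}>0\ \Rightarrow\ r_{k,i}\le0,\qquad\quad y_{k,i}<1\ \Rightarrow\ r_{k,i}\ge0. \tag{4}$$

Stationary points of $\Gamma(\cdot,t)$ are defined in the same way, with $g$ in place of $r$. We compare a schedule with the global optimum of each period in the absence of ramping:

$$\operatorname{Gap}(y)=\frac1K\sum_{k\text{ free}}\big[\Gamma(y_k,t_k)-v(t_k)\big].$$

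### B. Easy Times and Ramp Times

A time $t$ is *submodular* if $\partial g_i/\partial y_j\le0$ for all $i\ne j$, all $y$, and all times in a neighborhood of $t$. The diagonal of the Hessian is unrestricted, so each unit may have an arbitrary smooth nonconvex cost.

A submodular time is *rising* if $\partial_tg_i(y,t)<0$ for all $i$ and $y$, and *falling* if $\partial_tg_i(y,t)>0$ for all $i$ and $y$. Both are called *ramp times*.

A time $t$ is *easy* if one of the following holds:

- (i) The Hessian of $\Gamma(\cdot,t)$ is positive definite on the whole box.
- (ii) The time $t$ is submodular, $\Gamma(\cdot,t)$ has exactly one stationary point $y^\circ(t)$, and the Hessian at that point is positive definite on the coordinates $F=\{i:g_i(y^\circ(t),t)=0\}$.

The last condition is the usual strong second-order condition. It is vacuous if $F$ is empty.

**Assumption 2 (Load variation):** Every time is an easy time or a ramp time.

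Thus spurious solutions may be present whenever the load is moving, but not when it turns. Example (1) satisfies this assumption.

## IV. Absence of Spurious Solutions

### A. A Full Load Cycle

The following is the main theorem of this paper.

**Theorem 1:** Consider the cyclic problem under Assumptions 1 and 2. There is a constant $C$, depending only on $\Gamma$, such that if

$$CK\le\alpha\le K^2/C, \tag{5}$$

then (2) has exactly one stationary schedule $y^*$. This schedule is the global minimizer, and

$$\operatorname{Gap}(y^*)\le C\sqrt\alpha/K .$$

All proofs are given in the appendices. Theorem 1 implies that any algorithm converging to a stationary point solves (2) globally, from any initialization. With $\alpha$ of order $K$, the gap is $O(K^{-1/2})$. The ramping cost therefore selects the global trajectory at a vanishing price, even when that trajectory is discontinuous.

### B. A Single Ramp

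The constant in Theorem 1 comes from a compactness argument at the easy times. In the anchored problem no easy times are needed, and the constants are explicit.

**Assumption 3 (Single ramp):** For all $y$ and all $t\in[0,1]$, we have $\partial g_i/\partial y_j\le0$ for $i\neq j$, and $\partial_tg_i\le-\beta<0$ for all $i$.

Note that $\beta\le L$. Let $T$ be the projected gradient map, which replaces each free $y_k$ by the projection of $y_k-r_k(y)/(2\alpha+L)$ onto the box.

**Theorem 2:** Consider the anchored problem under Assumptions 1 and 3, with

$$\frac{4L^2}{\beta}K<\alpha\le\frac{L}{32}K^2. \tag{6}$$

Then (2) has exactly one stationary schedule $y^*$, and $\operatorname{Gap}(y^*)\le2n\sqrt{\alpha L}/K$. Moreover, for every initial schedule $z$,

$$\|T^Nz-y^*\|_\infty\le2K\Big(1+\frac{\beta}{34K\sqrt{\alpha L}}\Big)^{-N}. \tag{7}$$

The rate depends on $n$ only through $L$ and $\beta$. Since the ramp may be synthetic, Theorem 2 supplies, for submodular problems, a guaranteed variation of the kind sought in [1].

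**Corollary 1:** Let $f$ be a time-invariant submodular function satisfying Assumption 1, and let $0<\delta\le L$. There is a synthetic linear price ramp with $O((L/\delta)^3)$ periods for which $O((L/\delta)^6\log(2L/\delta))$ projected gradient iterations, from any initialization, produce a period $k$ with $f(y_k)\le\min f+\delta n$. The implied constants are absolute.

### C. Hard Ramping Limits

The experiments of [1] impose ramping through constraints. We therefore also consider the anchored problem with $\alpha=0$ and

$$\|y_{k+1}-y_k\|_\infty\le\rho,\qquad\text{where } 1/K\le\rho\le1. \tag{8}$$

Here a schedule is stationary if no feasible direction decreases the cost to first order.

**Theorem 3:** Under Assumptions 1 and 3, every stationary schedule $z$ of this problem satisfies

$$\operatorname{Gap}(z)\le n\Big(\frac{2L^2\rho}{\beta}+\frac{4L}{\rho K}\Big).$$

Tightening the ramping limit thus improves the guarantee for the worst local solution, until the limit itself becomes costly. The choice $\rho=K^{-1/2}$ gives a gap of order $nK^{-1/2}$.

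### D. Role of the Hypotheses

**Proposition 1:** The following statements hold.

1) *Turning points.* In the cyclic problem for (1) with $\lambda=\frac12\sin2\pi t$, the schedule $y\equiv\mathbf 0$ is a strict local minimum for every $\alpha$. Its gap is bounded away from zero as $K\to\infty$.

2) *Submodularity.* In the cyclic problem for (1) with $n=2$, $\lambda=3\sin2\pi t$, and the added term $y_1y_2$, there is for every $\alpha$ a stationary schedule whose gap is bounded away from zero as $K\to\infty$.

3) *Ramping weight.* In the anchored problem for (1) with $n=1$ and $\lambda=t-\frac12$, for every large even $K$ there is an $\alpha\in[K/2,K]$ with infinitely many stationary schedules.

In particular, the order $K$ of the lower threshold in (6) cannot be improved.

## V. Application to AC Networks

Consider a connected network without shunts whose substation voltage is fixed at 1. Let $Z$ be its symmetric bus impedance matrix. Buses $1,\dots,n$ carry units with active power capacities $P_i>0$, and the other buses carry only loads. The net complex injection is $s_i=P_iy_i-d_i(t)$, where the first term is absent at load-only buses. The exact AC equations and the power drawn from the substation are

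$$V=\mathbf 1+Z\,\overline{(s/V)},\qquad S_0=-\sum_ks_k/V_k, \tag{9}$$

where the division is componentwise. Given a complex substation price $\pi(t)$, the cost is

$$\Gamma(y,t)=\sum_ic_i(y_i)+\operatorname{Re}\big(\bar\pi(t)S_0\big).$$

The functions $c_i$, $d$, and $\pi$ are $C^3$, and the $c_i$ need not be convex. The generation limits are the only inequality constraints.

**Assumption 4 (Loading):** There are $\eta\le1/20$ and a symmetric matrix $W$ with $W_{ij}\ge|Z_{ij}|$ such that, for all $y,t,i,j$,

$$\sum_kW_{ik}|s_k|\le\eta,\qquad\sum_kW_{ik}|s_k|W_{kj}\le2\eta W_{ij}. \tag{10}$$

On a radial network, $Z_{ij}$ is the sum of the line impedances $z_e$ shared by the paths from the substation to $i$ and to $j$. Let $W_{ij}$ be the corresponding sum of the $|z_e|$. Then $W_{ij}\ge\min(W_{ik},W_{kj})$, and hence $W_{ik}W_{kj}\le W_{ij}(W_{ik}+W_{kj})$. The second condition in (10) thus follows from the first, which limits the worst-case voltage deviation to about 5%.

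**Proposition 2:** Under Assumption 4, (9) has a unique solution with $\|V-\mathbf 1\|_\infty\le1.06\eta$, and this solution is smooth in $s$. For every $\omega\in\mathbb C$ with $|\omega|=1$, the real directional derivatives of $S_0$ satisfy

$$|DS_0[e_i]+1|\le3\eta,\qquad\big|D^2S_0[e_i,\omega e_j]-2\operatorname{Re}(\omega)Z_{ij}\big|\le25\eta W_{ij}. \tag{11}$$

On a radial network, the chain rule turns (11) into the conditions of Section III.

*Submodular times.* Suppose that losses have a negative price, in the sense that $\pi\ne0$ and $\operatorname{Re}(\bar\pi z_e)\le-\gamma|\pi||z_e|$ for every line, with $\gamma>0$. This models a negative energy price or a surplus of reactive power. For $i\neq j$,

$$\partial g_i/\partial y_j\le-(2\gamma-25\eta)|\pi|P_iP_jW_{ij}.$$

The time is therefore submodular if $25\eta<2\gamma$.

*Ramp times.* Suppose in addition that $\operatorname{Re}\dot d_j\ge\kappa|\dot d_j|$ for all $j$, with $\kappa>0$, and that $\dot\pi$ is real and nonpositive. Then

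$$\partial_tg_i\ge P_i\Big[(1-3\eta)|\dot\pi|+(2\gamma\kappa-25\eta)|\pi|\sum_jW_{ij}|\dot d_j|\Big].$$

If the right-hand side is positive for all $i$, the time is a ramp time. The same holds when both $\dot d$ and $\dot\pi$ are reversed.

*Convex times.* If $\operatorname{Re}(\bar\pi z_e)\ge0$ for every line, then $\operatorname{Re}(\bar\pi Z)$ is positive semidefinite. The time is easy provided that every $c_i''$ exceeds $25\eta|\pi|$ times the spectral norm of $(P_iW_{ij}P_j)_{i,j}$.

For example, suppose that the price is constant and gives losses a negative price. Let all loads follow one periodic scalar profile with power factors at least $\kappa$, and let every feeder carry load. If $25\eta<2\gamma\kappa$, Theorem 1 applies as soon as the problem is easy at the critical points of the profile.

## VI. Conclusion

This paper shows that load variation and ramping together can remove all spurious stationary points of a nonconvex multi-period problem. For submodular costs whose marginal values move together with the load, only the landscape at the turning points of the load matters. For an anchored ramp, we determine the order of the required ramping weight and prove linear convergence of projected gradient descent. The sign conditions hold for the exact AC equations on lightly loaded, shunt-free radial networks with a negative loss price. Binding voltage and line limits lie outside the present analysis.

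## Appendix A: Shifted and Averaged Schedules

In Lemmas 1 and 2 we assume (6), which forces $K>128$. Set

$$\Delta=\sqrt{2L/\alpha},\qquad\varepsilon=\frac{\beta}{4LK}.$$

Then $\varepsilon\le1/K\le\Delta\le1$ and $\alpha\varepsilon>L$.

**Lemma 1:** A stationary schedule satisfies $\|2y_k-y_{k-1}-y_{k+1}\|_\infty\le L/\alpha$ in every free period, and $\|y_{k+1}-y_k\|_\infty\le\Delta$ for all $k$.

*Proof.* If $0<y_{k,i}<1$, then $r_{k,i}=0$, which gives the first bound. If $y_{k,i}=1$, the expression is nonnegative, and $r_{k,i}\le0$ bounds it from above. The case $y_{k,i}=0$ is symmetric.

Let $j=\lceil\sqrt{2\alpha/L}\rceil\le K/2$. Sum $j$ consecutive increments of one coordinate, starting from the given increment and moving toward the farther end of the horizon. The sum lies in $[-1,1]$, so

$$|y_{k+1,i}-y_{k,i}|\le\frac1j+\frac{L(j-1)}{2\alpha}\le\Delta.\qquad\square$$

Let $y(\cdot)$ be the piecewise linear interpolation of $y$. For a real shift $\sigma>0$, define the barrier

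$$B_j^\sigma=y(j+\sigma)+\varepsilon\sigma .$$

**Lemma 2:** Let $y$ be stationary, and let $z$ be any schedule. Suppose that $k$ is a free period, that $z_j\le B_j^\sigma$ for $|j-k|\le1$, and that $z_{k,i}=B^\sigma_{k,i}$. Suppose also that $\Gamma(\cdot,t_k)$ is submodular and that $\partial_tg\le-\beta$ on $[t_k,t_{k+\sigma}]$. Then

$$r_{k,i}(z)\ge\frac{\beta\sigma}{2K}.$$

*Proof.* Write $k+\sigma=m+\theta$ with $m$ an integer and $0\le\theta<1$, so that $\theta\le\sigma$. In the anchored problem, $B^\sigma_{k,i}\le1$ forces $k+\sigma<K$, so period $m$ is free.

The vector $\min(B_k^\sigma,\mathbf 1)$ dominates $z_k$, agrees with it in coordinate $i$, and lies within $\varepsilon\sigma$ of $y(k+\sigma)$. Submodularity and the ramp condition give

$$g_i(z_k,t_k)\ge g_i\big(y(k+\sigma),t_{k+\sigma}\big)+\beta\sigma/K-L\varepsilon\sigma .$$

Linear interpolation of $g_i$ between $(y_m,t_m)$ and $(y_{m+1},t_{m+1})$ has error at most $\theta L\Delta^2/2\le\beta\sigma/(4K)$. Hence

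$$g_i(z_k,t_k)\ge(1-\theta)g_i(y_m,t_m)+\theta g_i(y_{m+1},t_{m+1})+\frac{\beta\sigma}{2K}.$$

We now suppress the index $i$. Adding the ramping term, and using $z_{k-1}\le B^\sigma_{k-1}$ and $z_{k+1}\le\min(B^\sigma_{k+1},1)$, we obtain

$$r_k(z)\ge(1-\theta)r_m(y)+\theta r_{m+1}(y)+\alpha(B^\sigma_{k+1}-1)^++\frac{\beta\sigma}{2K}. \tag{12}$$

If $m+1$ is an anchor, $r_{m+1}$ is still defined by (3).

If $y_m=1$, Lemma 1 gives $1-y_{m+1}\le L/\alpha<\varepsilon$. Then $B_k^\sigma>1$, which is impossible. Thus $y_m<1$ and $r_m(y)\ge0$.

If $y_{m+1}<1$, then $r_{m+1}(y)\ge0$, and (12) proves the claim. If $y_{m+1}=1$, then

$$r_{m+1}(y)\ge-L+\alpha(1-y_{m+2}),\qquad B^\sigma_{k+1}-1=\varepsilon\sigma-\theta(1-y_{m+2}).$$

The second and third terms of (12) then sum to at least $\alpha\varepsilon\sigma-\theta L\ge0$. $\square$

**Lemma 3:** Let $x_k\in[0,1]^n$ have total variation $\sum_k\|x_{k+1}-x_k\|_1=\mathcal V$, and let $\tilde y_k=(x_k+\dots+x_{k+w-1})/w$. Then

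$$\|\tilde y_{k+1}-\tilde y_k\|_\infty\le\frac1w,\qquad\sum_k\|\tilde y_{k+1}-\tilde y_k\|_2^2\le\frac{\mathcal V}w,\qquad\sum_k\|\tilde y_k-x_k\|_1\le\frac{\mathcal V(w-1)}2 .$$

Under Assumptions 1 and 3, for each integer $1\le w\le K$ there is an anchored schedule of this form with $\mathcal V=n$ and $K\operatorname{Gap}(\tilde y)\le\frac32Ln(w-1)$.

*Proof.* The three bounds follow from $\tilde y_{k+1}-\tilde y_k=(x_{k+w}-x_k)/w$ and $\sum_k\|x_{k+j}-x_k\|_1\le j\mathcal V$.

Along a rising ramp, global minimizers are nondecreasing in time [15]. Indeed, let $x$ and $x'$ be minimizers at times $t<t'$. If $x\not\le x'$, then

$$\Gamma(x\vee x',t')-\Gamma(x',t')\le\Gamma(x,t')-\Gamma(x\wedge x',t')<\Gamma(x,t)-\Gamma(x\wedge x',t)\le0,$$

which contradicts the optimality of $x'$.

Take $x_k=\mathbf 0$ for $k<w$, take $x_k=\mathbf 1$ for $k\ge K$, and let $x_k$ be a global minimizer in between. This sequence is monotone, so $\mathcal V=n$, and $\tilde y$ meets both anchors. The initial zeros cost at most $Ln(w-1)$, and averaging costs at most $Ln(w-1)/2$. $\square$

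## Appendix B: Proof of Theorem 1

Put $\tau=K/\sqrt\alpha$. By choosing $C$ large in (5), we may assume that $\tau$, $K$, and $\alpha/K$ are as large as needed. Constants below depend only on $\Gamma$, and $o(1)$ refers to $\tau\to\infty$.

The set of easy times is open. This is clear for type (i). For type (ii), compactness shows that all stationary points at nearby times are close to $y^\circ$. They agree with $y^\circ$ outside $F$, and near $y^\circ$ the cost is strongly convex in the coordinates $F$. The stationary point is therefore unique, nondegenerate, and locally Lipschitz in $t$. The minimizer is also locally Lipschitz for type (i).

**Lemma 4:** Let $t_*$ be a submodular time at which $y^\circ$ is the only stationary point. For every $\delta>0$ there are $\xi,Q>0$ with the following property. If $y$ is a stationary schedule and

$$g(\cdot,t_j)\ge g(\cdot,t_*)-\xi\qquad\text{for all }|j-k|\le Q\sqrt\alpha,$$

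then $y_k\le y^\circ+\delta$. Symmetrically, $g(\cdot,t_j)\le g(\cdot,t_*)+\xi$ on this window implies $y_k\ge y^\circ-\delta$.

*Proof.* Call $x\in[0,1]^n$ a $\xi$-subsolution if, for each $i$, either $x_i\le\xi$ or $g_i(x,t_*)\le(L+5)\xi$.

The single-period projected gradient map with step $1/L$ preserves order and does not decrease a $0$-subsolution. Its iterates from such a point increase to a stationary point, so every $0$-subsolution is at most $y^\circ$. By compactness, we can fix $\xi>0$ such that every $\xi$-subsolution is at most $y^\circ+\delta$.

Let $\ell=\lceil\sqrt\alpha\rceil$, and let $x^{(p)}$ be the componentwise maximum of $y_j$ over $|j-k|\le p\ell$. These vectors are nondecreasing in $p$, so some $p\le\lceil n/\xi\rceil$ satisfies $x^{(p+1)}\le x^{(p)}+\xi$. Put $x=x^{(p+1)}$ and $Q=2(\lceil n/\xi\rceil+1)$. Since $y_k\le x$, it suffices to show that $x$ is a $\xi$-subsolution.

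Suppose that $x_i>\xi$, and let period $j_0$ attain $x_i^{(p)}$. Maximize

$$y_{j,i}-2\xi(j-j_0)^2/\ell^2$$

over $|j-j_0|\le\ell$. The values at the two ends are smaller than the value at $j_0$, so the maximum occurs at an interior $j$. There,

$$y_{j,i}\ge x_i-\xi>0,\qquad2y_{j,i}-y_{j-1,i}-y_{j+1,i}\ge-4\xi/\ell^2 .$$

By (4), $g_i(y_j,t_j)\le4\xi$, and hence $g_i(y_j,t_*)\le5\xi$. We have $y_j\le x$, and the two vectors differ by at most $\xi$ in coordinate $i$. Submodularity therefore gives $g_i(x,t_*)\le(L+5)\xi$. $\square$

**Lemma 5:** Every easy time $t_*$ has a neighborhood $U$ and constants $c,C_1>0$ such that, for large $\tau$, any two stationary schedules $y,z$ satisfy

$$\|y_k-z_k\|_\infty\le C_1e^{-c\tau}\|y-z\|_\infty\qquad(t_k\in U). \tag{13}$$

If $t_*$ is also rising, then

$$y_{k+1}-y_k\ge-C_1e^{-c\tau}\Delta\qquad(t_k\in U). \tag{14}$$

*Proof.* Suppose first that $t_*$ is of type (ii). Choose $\mu,\delta>0$ and an interval $U'$ centered at $t_*$ such that, for $t\in U'$ and $\|x-y^\circ\|_\infty\le\delta$:

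- the Hessian is at least $\mu I$ on the coordinates $F$;
- for $i\notin F$, the function $g_i$ keeps its sign and $|g_i|\ge\mu$.

After shrinking $U'$, Lemma 4 shows that every stationary schedule stays within $\delta$ of $y^\circ$ on $U'$.

On the middle half $U''$ of $U'$, the coordinates outside $F$ equal those of $y^\circ$. To see this, suppose that $g_i\le-\mu$, so that $y_i^\circ=1$. Wherever $y_{k,i}<1$, condition (4) gives $2y_{k,i}-y_{k-1,i}-y_{k+1,i}\ge\mu/\alpha$. In one direction of time, the coordinate then decreases, with decrements that grow by at least $\mu/\alpha$ per period. It would become negative within $O(\sqrt\alpha)=o(K)$ periods, which is impossible. The case $g_i\ge\mu$ is symmetric.

Let $w=y-z$. Condition (4) implies $(r_{k,i}(y)-r_{k,i}(z))w_{k,i}\le0$. Summing over $i$ and using strong convexity on $F$, we find that $a_k=\|w_k\|_2$ satisfies

$$(2\alpha+\mu)a_k\le\alpha(a_{k-1}+a_{k+1}) \tag{15}$$

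on $U''$. For a time of type (i), strong convexity on the whole box gives (15) directly.

Define $\chi>0$ by $2\alpha(\cosh\chi-1)=\mu$, so that $\chi$ has order $\alpha^{-1/2}$. The sequence $\cosh\chi(j-k)$ satisfies (15) with equality. If (15) holds within $N$ periods of $k$, the maximum principle gives

$$a_k\le\frac{\max_ja_j}{\cosh\chi N}.$$

On the middle half $U$ of $U''$, we can take $N$ to be a fixed fraction of $K$. This proves (13).

An easy rising time is of type (ii). Put $w_k=y_k-y_{k+1}$. Then $(r_{k,i}(y)-r_{k+1,i}(y))w_{k,i}^+\le0$. Since $g$ decreases in time,

$$r_k(y)-r_{k+1}(y)\ge Hw_k+\alpha(2w_k-w_{k-1}-w_{k+1}),$$

where $H$ is the Hessian at time $t_k$ averaged between $y_k$ and $y_{k+1}$. Its off-diagonal entries are nonpositive, so $\langle Hw_k,w_k^+\rangle\ge\mu\|w_k^+\|_2^2$. Thus $a_k=\|w_k^+\|_2$ satisfies (15), and (14) follows from Lemma 1. $\square$

*Proof of Theorem 1.* The non-easy times form a compact subset of the open set of ramp times. By periodicity, no component of the latter is the whole circle, and the endpoints of each component are easy. We can therefore cover the non-easy times by the interiors of finitely many intervals $[a,b]$, each entirely rising or entirely falling, with $a$ and $b$ easy. The remaining times form a compact set of easy times, which is covered by finitely many neighborhoods from Lemma 5. We include the neighborhoods of all the endpoints.

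Let $y,z$ be stationary, and put

$$M=\|y-z\|_\infty,\qquad D=C_1e^{-c\tau}M.$$

By (13), the schedules differ by at most $D$ outside these intervals and near their endpoints.

Fix one interval $[a,b]$. By time reversal we may assume that it is rising, with $\partial_tg\le-\beta$ on a slightly larger interval. For large $C$, condition (6) holds. Let $\sigma$ be the largest nonnegative shift for which some $k,i$ satisfy

$$a\le t_k\le t_{k+\sigma}\le b,\qquad z_{k,i}\ge y_i(k+\sigma)+\varepsilon\sigma, \tag{16}$$

and let $\sigma=0$ if there is none. We claim that $\sigma\le2D/\varepsilon$.

Suppose that $\sigma>0$. If $t_{k-1}\ge a$ and $t_{k+1+\sigma}<b$, maximality gives $z_j\le B_j^\sigma$ for $|j-k|\le1$, with equality at $(k,i)$. Lemma 2 then gives $r_{k,i}(z)>0$. Since $z_{k,i}>0$, this contradicts (4). Hence $t_k$ is within $1/K$ of $a$, or $t_{k+\sigma}$ is within $1/K$ of $b$.

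Apply Lemma 4 at $a$ and at $b$. Because $g$ decreases in time, both schedules lie between $y^\circ(a)-o(1)$ and $y^\circ(b)+o(1)$ throughout the interval. They also equal $y^\circ(a)+o(1)$ within two periods of $a$, and $y^\circ(b)+o(1)$ within two periods of $b$. In either case, (16) yields $\varepsilon\sigma=o(1)$, that is, $\sigma=o(K)$.

All periods from $k$ to $\lceil k+\sigma\rceil$ therefore lie in the neighborhood of one endpoint. Since $\Delta/\varepsilon=O(\tau)$, inequality (14) shows that the increments of $y$ there are at least $-\varepsilon/2$. Thus (16) gives

$$D\ge z_{k,i}-y_{k,i}\ge\varepsilon\sigma/2,$$

which proves the claim.

Now let $t_k\in[a,b]$ be arbitrary. If $t_{k+\sigma}\ge b$, then $t_k$ is near $b$ and $z_k\le y_k+D$. Otherwise, maximality of $\sigma$ gives

$$z_k\le y(k+\sigma)+\varepsilon\sigma\le y_k+(\Delta+\varepsilon)\sigma\le y_k+O(\tau)D .$$

Exchanging $y$ and $z$ and combining all intervals, we obtain $M\le O(\tau e^{-c\tau})M$. Hence $M=0$ for large $\tau$. A global minimizer exists and is stationary, so it is the only stationary schedule.

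Finally, global single-period minimizers are monotone on each ramp interval and locally Lipschitz at easy times. Their total variation $\mathcal V$ is therefore bounded independently of $K$. Lemma 3 with $w=\lceil\sqrt{\alpha/L}\rceil$ gives

$$K\operatorname{Gap}(y^*)\le E(\tilde y)-\sum_kv(t_k)\le\frac{L\mathcal V(w-1)}2+\frac{\alpha\mathcal V}{2w}\le\mathcal V\sqrt{\alpha L}.\qquad\square$$

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $h=1/(2\alpha+L)\ge1/(3\alpha)$. The Jacobian of $z\mapsto z-hr(z)$ has nonnegative entries and row sums at most $1+hL\le2$. This map is therefore order preserving and 2-Lipschitz in the maximum norm, and $T$ is order preserving.

Let $y^*$ be a global minimizer, and form $B^\sigma$ from it. Let $Y^\sigma$ be the anchored schedule equal to $\min(B^\sigma,\mathbf 1)$ in the free periods. Put $q=h\beta/(8K\Delta)$. We claim that

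$$T\,Y^{(1+q)\sigma}\le Y^\sigma\qquad\text{for all }\sigma>0. \tag{17}$$

This is immediate at entries where $B^\sigma_{k,i}>1$. At every other entry, Lemma 2 gives $r_{k,i}(Y^\sigma)\ge\beta\sigma/(2K)$. By Lemma 1,

$$\|Y^{(1+q)\sigma}-Y^\sigma\|_\infty\le q\sigma(\Delta+\varepsilon)\le2q\sigma\Delta .$$

Before projection, the updated entry of $Y^{(1+q)\sigma}$ is thus at most

$$Y^\sigma_{k,i}-\frac{h\beta\sigma}{2K}+4q\sigma\Delta=Y^\sigma_{k,i}.$$

Projection preserves this bound, which proves (17).

Every schedule satisfies $z\le Y^K$. With $\sigma_N=K(1+q)^{-N}$, induction gives

$$T^Nz\le Y^{\sigma_N}\le y^*+2\sigma_N .$$

The substitution $(y,t)\mapsto(\mathbf 1-y,1-t)$ preserves all hypotheses and gives the matching lower bound. Since $q\ge\beta/(34K\sqrt{\alpha L})$, this proves (7). Stationary schedules are fixed points of $T$, so uniqueness follows.

Lemma 3 with $w=\lceil\sqrt{\alpha/L}\rceil$ gives

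$$K\operatorname{Gap}(y^*)\le\tfrac32Ln(w-1)+\frac{\alpha n}{2w}\le2n\sqrt{\alpha L}.\qquad\square$$

*Proof of Corollary 1.* Let $\beta=\delta/3$ and $\Gamma(y,t)=f(y)-\beta t\sum_iy_i$. Assumptions 1 and 3 hold with $2L$ in place of $L$, and

$$f(y)-\min f\le\Gamma(y,t)-v(t)+\delta n/3 .$$

Take $\alpha=20L^2K/\beta$ and $K=\lceil C_0(L/\delta)^3\rceil$, with $C_0$ a large absolute constant. Then Theorem 2 applies, and some period of $y^*$ has $\Gamma-v\le\delta n/3$. By (7), accuracy $\delta/(3L)$ is reached after $O((L/\delta)^6\log(2L/\delta))$ iterations. This error changes $f$ by at most $\delta n/3$. $\square$

## Appendix D: Proof of Theorem 3

Let $y,z$ be stationary. For integers $\sigma\ge1$, define

$$M(\sigma)=\max_{0\le k\le K,\ i}\,(z_{k,i}-y_{k+\sigma,i})\ge0 .$$

Suppose that $M=M(\sigma)>0$. Choose a coordinate $i$ and a maximal run $p\le k\le p'$ of consecutive periods on which the maximum is attained. On this run, $z_{k,i}>0$ and $y_{k+\sigma,i}<1$. In particular, all the periods involved are free.

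Maximality of the run gives, in coordinate $i$,

$$z_p-z_{p-1}>y_{p+\sigma}-y_{p+\sigma-1},\qquad z_{p'+1}-z_{p'}<y_{p'+\sigma+1}-y_{p'+\sigma}.$$

All four increments lie in $[-\rho,\rho]$. It is therefore feasible to lower $z$ slightly on the run, and to raise $y$ slightly on the shifted run. Stationarity implies

$$\sum_{k=p}^{p'}g_i(z_k,t_k)\le0\le\sum_{k=p}^{p'}g_i(y_{k+\sigma},t_{k+\sigma}).$$

On the run, $z_k\le\min(y_{k+\sigma}+M,\mathbf 1)$, with equality in coordinate $i$. Hence

$$g_i(z_k,t_k)\ge g_i(y_{k+\sigma},t_{k+\sigma})+\beta\sigma/K-LM .$$

We conclude that either $M(\sigma)=0$ or $M(\sigma)\ge\beta\sigma/(LK)$.

Now $M(\sigma)=0$ for $\sigma\ge K$, and (8) gives $M(\sigma)\le M(\sigma+1)+\rho$. Downward induction shows that $M(\sigma_1)=0$ for $\sigma_1=\lfloor LK\rho/\beta\rfloor+1$. Exchanging the two schedules, we obtain

$$y_{k-\sigma_1}\le z_k\le y_{k+\sigma_1}.$$

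Let $y$ be a global minimizer. These bounds also hold with $z=y$, so a telescoping sum gives $\sum_k\|z_k-y_k\|_1\le2n\sigma_1$. The schedule of Lemma 3 with $w=\lceil1/\rho\rceil$ satisfies (8). Therefore

$$K\operatorname{Gap}(z)\le2Ln\sigma_1+\frac{3Ln}{2\rho}\le n\Big(\frac{2L^2K\rho}\beta+\frac{4L}\rho\Big).\qquad\square$$

## Appendix E: Proof of Proposition 1

1) At $y\equiv\mathbf 0$, every entry of $r_k$ equals $1-\lambda(t_k)>0$, so this schedule is a strict local minimum. Its gap in period $k$ is $n\lambda(t_k)^+$.

2) Minimize $E$ over the schedules whose two coordinates are equal. By symmetry, the minimizer is stationary. On the diagonal, the single-period cost is concave, with minimum $\min(0,1-2\lambda)$, whereas the point $(1,0)$ costs $-\lambda$. The gap is thus at least $\min(\lambda,1-\lambda)$ whenever $0<\lambda<1$.

3) Put $x=2y-1$ and $j=k-K/2$, so that

$$r_j=-x_j-\frac jK+\frac\alpha2(2x_j-x_{j-1}-x_{j+1}).$$

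For an integer $m$, let $\varphi=\pi/(2m)$ and $\alpha=1/(1-\cos\varphi)$, where $\pi$ is the usual constant. Choose the largest $m$ with $\alpha\le K$. For large $K$, we have $\alpha\ge K/2$ and $m<K/2$. With $A=1+m/K$, define

$$x_j=A\sin\varphi j-j/K\quad(|j|\le m),\qquad x_j=\operatorname{sign}j\quad(|j|\ge m).$$

The sequence is concave on $[0,m]$, and its last increment there is $A/\alpha-1/K>0$. Hence $|x_j|<1$ for $|j|<m$, and direct substitution gives $r_j=0$ at these indices. Moreover, $r_m=-A/2-\alpha/(2K)<0$ and $r_j<0$ for $j>m$, with the opposite signs for negative indices.

The schedule is therefore stationary. It remains so after adding any small multiple of $\cos\varphi j$ on $|j|<m$. $\square$

## Appendix F: Proof of Proposition 2

Existence follows from a fixed-point argument in the manner of [19]. Let $\nu=1.06$. On the ball $\|V-\mathbf 1\|_\infty\le\nu\eta$, we have $|1/V_k|\le\nu$. The right-hand side of the voltage equation in (9) maps this ball into itself, with Lipschitz constant $\eta\nu^2<0.06$. It has a unique fixed point, which is smooth in $s$ by the implicit function theorem. At this point,

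$$|1/V_k-1|\le\nu^2\eta,\qquad|1/V_k^2-1|\le2.32\eta .$$

Let $J=s/V$, $a=e_i$, and $b=\omega e_j$. Subscripts $a$ and $b$ denote directional derivatives, and products of vectors are componentwise. Then

$$J_a=a/V-sV_a/V^2,\qquad V_a=Z\overline{J_a}.$$

Iterating this linear equation and using the second bound in (10) gives

$$|(V_a)_l|\le\frac{\nu W_{li}}{1-2\eta\nu^2}\le1.2W_{li},\qquad|(V_a)_l-Z_{li}|\le3.4\nu^2\eta W_{li}\le3.83\eta W_{li}.$$

The same bounds hold for $V_b$, with $W_{lj}$ and $\bar\omega Z_{lj}$ in place of $W_{li}$ and $Z_{li}$. Since $S_0=-\sum_kJ_k$,

$$|DS_0[a]+1|\le\nu^2\eta+1.2\nu^2\eta\le3\eta .$$

Differentiating again yields

$$J_{ab}=-\frac{aV_b+bV_a}{V^2}+\frac{2sV_aV_b}{V^3}-\frac{sV_{ab}}{V^2},\qquad V_{ab}=Z\overline{J_{ab}}.$$

We estimate the three terms of $J_{ab}$ in turn.

- The first has $\ell_1$ norm at most $2.7W_{ij}$. Its contribution to $D^2S_0[a,b]$ is $(V_b)_i/V_i^2+\omega(V_a)_j/V_j^2$. This differs from $2\operatorname{Re}(\omega)Z_{ij}$ by at most $2(3.83+1.2\cdot2.32)\eta W_{ij}\le13.4\eta W_{ij}$.
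- By (10), the second has $\ell_1$ norm at most $2\nu^3(1.2)^2\cdot2\eta W_{ij}\le6.9\eta W_{ij}$.
- By (10) and the symmetry of $W$, the third has $\ell_1$ norm at most $\eta\nu^2\|J_{ab}\|_1$.

These bounds give $\|J_{ab}\|_1\le3.3W_{ij}$, so the third term is at most $3.8\eta W_{ij}$. The total error is at most $(13.4+6.9+3.8)\eta W_{ij}\le25\eta W_{ij}$, which proves (11). $\square$
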